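\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof of the Generalized Traub's Method for New Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Kumar and Dhar that the generalized Traub's method (GTM) for $Ax-|Bx|=d$ converges linearly from every starting point. One iteration of the GTM applies a single contraction twice, so one inequality gives existence, uniqueness and the rate of convergence. The same proof raises the constant in the hypothesis from $1/3$ to $1/2$, and a scalar example shows that no larger constant is possible.
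\end{abstract}

\noindent\textbf{Keywords.} New generalized absolute value equation, Generalized Traub's method, Contraction, Linear convergence.

\section{Introduction}
We consider the new generalized absolute value equation (NGAVE)
\begin{equation}\label{ngave}
Ax-|Bx|=d,
\end{equation}
with data $A,B\in\mathbb{R}^{n\times n}$ and $d\in\mathbb{R}^n$, the absolute value being taken entry by entry. For $B=I$ it reduces to the absolute value equation (AVE)
\begin{equation}\label{ave}
Ax-|x|=d.
\end{equation}

The theory of the AVE goes back to Rohn \cite{Rohn} and to Mangasarian and Meyer \cite{MM}; see \cite{Survey} for a survey. Mangasarian \cite{Mangasarian} proved global linear convergence of the generalized Newton method for \eqref{ave} when $\|(A-D)^{-1}\|<1/3$ for all diagonal sign matrices $D$, and when $\|A^{-1}\|<1/4$. Bello Cruz et al.\ \cite{BFP} raised these constants to $1/2$ and $1/3$. As explained in \cite{Lian,Guo}, the gain comes from using $\||u|-|v|\|\le\|u-v\|$ without a superfluous factor $2$. Griewank et al.\ \cite[Proposition 5.1]{GBRS} gave a contractivity criterion for Newton's method on general piecewise linear systems that have a root. Haghani \cite{Haghani} applied the two-step scheme of Traub \cite{Traub} to \eqref{ave} and proved its linear convergence.

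The NGAVE is due to Wu \cite{Wu}, who characterized its unique solvability. Yang and Wu \cite{YangWu} solved it by an SOR-like method, and Khaldi and Achache \cite{KA} by Picard and Newton iterations. Recently, Kumar and Dhar \cite{KD} introduced the generalized Traub's method (GTM) and a modified Picard's method (MPM) for \eqref{ngave}. Their main result \cite[Theorem 4]{KD} states that the GTM converges linearly, from any starting point, to a solution of \eqref{ngave} whenever
\begin{equation}\label{old}
\|(A-DB)^{-1}\|<\frac{1}{3\|B\|}\quad\text{for every diagonal $D$ with entries in $\{-1,0,1\}$.}
\end{equation}

The only proof of this theorem known to us is the one in \cite{KD}. It takes a solution $x^*$ as given and expands the error separately for each of the two half-steps. The Newton estimates of \cite{BFP,Guo} would shorten only the first expansion. They use the fact that $D$ holds the signs at the point from which the step is taken, and this fails for the second half-step. They also need a separate solvability theorem.

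We instead fix $D$ and let the point vary freely. Both half-steps then become the same map $T_D$, and the triangle inequality shows that $T_D$ is a contraction. Its fixed point solves \eqref{ngave} and therefore does not depend on $D$. This is the whole proof. It needs no error expansion, no auxiliary lemma and no result on absolute value equations.

The ingredients are classical. The map $T_D$ is a chord, or simplified Newton, map \cite{OR}. For $B=I$ it has the form of the modified Newton-type iteration $z\mapsto(A+\Omega)^{-1}(\Omega z+|z|+d)$ of Wang et al.\ \cite{WCC}, with $-D$ in place of their fixed matrix $\Omega$, and our norm estimate is of the kind used for that iteration. Our contribution is to reduce the GTM to this one estimate, and to show that the resulting constants are optimal for the GTM.

After the notation in Section 2, the proofs are given in Section 3. Section 4 contains the examples, and Section 5 sums up. Table~\ref{tab} places the results among the earlier ones.

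\begin{table}[htbp]
\centering
\caption{Sufficient Conditions for Global Linear Convergence}\label{tab}
\small
\begin{tabular}{lclcc}
\hline
Author(s) & Year & Method & \multicolumn{2}{c}{Strict upper bound on}\\
 & & & $\|(A-DB)^{-1}\|\|B\|$ & $\|A^{-1}\|\|B\|$\\
\hline
Mangasarian \cite{Mangasarian} & 2009 & Newton, $B=I$ & $1/3$ & $1/4$\\
Bello Cruz et al.\ \cite{BFP} & 2016 & Newton, $B=I$ & $1/2$ & $1/3$\\
Kumar and Dhar \cite{KD} & 2026 & GTM & $1/3$ & $1/4$\\
\textbf{Present Work} & 2027 & GTM & $1/2$ (optimal) & $1/3$ (optimal)\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
Our notation is as follows.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\rho(\cdot)$ is the spectral radius.
\item Absolute values of, and inequalities between, vectors and matrices are entrywise. In particular, $\||u|-|v|\|\le\|u-v\|$.
\item $\mathcal{D}$ is the finite set of $n\times n$ diagonal matrices with entries in $\{-1,0,1\}$. Every $D\in\mathcal{D}$ has $\|D\|\le1$.
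\item $D(u)=\operatorname{diag}(\operatorname{sign}(u))\in\mathcal{D}$, so that $D(u)u=|u|$.
\item $F(x)=Ax-|Bx|-d$.
\end{itemize}
We use one standard result.

\begin{theorem}[Contraction principle; see \cite{OR}]\label{banach}
If $T:\mathbb{R}^n\to\mathbb{R}^n$ and $q<1$ satisfy $\|T(u)-T(v)\|\le q\|u-v\|$ for all $u,v$, then $T$ has exactly one fixed point.
\end{theorem}

\section{Convergence of the Methods}
We treat the GTM first, and then the MPM.

\subsection{Generalized Traub's Method}
The GTM of \cite{KD} is Traub's scheme for $F(x)=0$ with the generalized Jacobian $A-D(Bx_k)B$:
\begin{equation}\label{gtm}
\boxed{\;
\begin{aligned}
y_k&=x_k-(A-D(Bx_k)B)^{-1}F(x_k),\\
x_{k+1}&=y_k-(A-D(Bx_k)B)^{-1}F(y_k).
\end{aligned}\;}
\end{equation}
Since $D(u)u=|u|$, the first line can also be written as $y_k=(A-D(Bx_k)B)^{-1}d$.

\begin{theorem}\label{main}
Let $A-DB$ be nonsingular for every $D\in\mathcal{D}$, and let
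\[
q:=2\|B\|\max_{D\in\mathcal{D}}\|(A-DB)^{-1}\|<1.
\]
Then the NGAVE \eqref{ngave} has exactly one solution $x^*$, and for every $x_0\in\mathbb{R}^n$ the GTM \eqref{gtm} satisfies
\[
\|x_{k+1}-x^*\|\le q^2\|x_k-x^*\|,\qquad k=0,1,2,\ldots.
\]
\end{theorem}

\begin{proof}
For $D\in\mathcal{D}$, define
\[
T_D(z)=z-(A-DB)^{-1}F(z)=(A-DB)^{-1}\bigl(|Bz|-DBz+d\bigr).
\]
By the first expression, the fixed points of $T_D$ are the solutions of \eqref{ngave}. By the second,
\[
\|T_D(u)-T_D(v)\|\le\|(A-DB)^{-1}\|\bigl(\||Bu|-|Bv|\|+\|DB(u-v)\|\bigr)\le q\|u-v\|.
\]
So, by Theorem~\ref{banach}, \eqref{ngave} has exactly one solution $x^*$, and every $T_D$ fixes it. For $D=D(Bx_k)$, the scheme \eqref{gtm} reads $x_{k+1}=T_D(T_D(x_k))$. Hence $\|x_{k+1}-x^*\|\le q^2\|x_k-x^*\|$.
\end{proof}

Condition \eqref{old} says that $q<2/3$. Thus Theorem~\ref{main} contains \cite[Theorem 4]{KD}, and shows that under \eqref{old} each iteration multiplies the error by at most $4/9$.

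The next condition avoids the maximum over $\mathcal{D}$. It extends \cite[Theorem 5]{KD}, which assumes $\|A^{-1}\|\|B\|<1/4$, $B\ne0$ and $D(Bx_k)\ne0$.

\begin{theorem}\label{second}
Let $A$ be nonsingular and $\alpha:=\|A^{-1}\|\|B\|<1/3$. Then the hypotheses of Theorem~\ref{main} hold, with $q\le2\alpha/(1-\alpha)$.
\end{theorem}

\begin{proof}
For $D\in\mathcal{D}$ and $z\in\mathbb{R}^n$,
\[
\|z\|\le\|A^{-1}\|\|Az\|\le\|A^{-1}\|\|(A-DB)z\|+\alpha\|z\|.
\]
Hence $A-DB$ is nonsingular and $\|(A-DB)^{-1}\|\le\|A^{-1}\|/(1-\alpha)$. This gives $q\le2\alpha/(1-\alpha)<1$.
\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{second} is the case $D=0$ of \eqref{old}. So this one case already implies that the GTM is well defined and converges linearly.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{main} applies unchanged to a method that takes $m\ge1$ steps with each Jacobian, and gives the factor $q^m$. The case $m=1$ is the generalized Newton method of \cite{KA}.
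\end{remark}

\subsection{Modified Picard's Method}
The choice $D=0$ gives the Picard map $T_0(z)=A^{-1}(|Bz|+d)$, and the MPM of \cite{KD} is
\begin{equation}\label{mpm}
\boxed{\;x_{k+1}=T_0(T_0(x_k)).\;}
\end{equation}
For completeness, we recover \cite[Theorem 6]{KD} without its assumption that a solution exists. The entrywise estimate below is the one used there; see \cite{RHF} for the AVE.

\begin{theorem}\label{picard}
Let $A$ be nonsingular, and let $P=|A^{-1}||B|$ satisfy $\rho(P^2)<1$. Then the NGAVE \eqref{ngave} has exactly one solution $x^*$, and the MPM \eqref{mpm} converges to it from every $x_0$.
\end{theorem}

\begin{proof}
We have $|T_0(u)-T_0(v)|\le P|u-v|$ with $P\ge0$. Hence the $m$-fold composition satisfies $\|T_0^m(u)-T_0^m(v)\|\le\|P^m\|\|u-v\|$. Since $\rho(P)<1$, we have $P^m\to0$, so some $T_0^m$ has exactly one fixed point $x^*$ by Theorem~\ref{banach}. This map also fixes $T_0(x^*)$ and every fixed point of $T_0$. Therefore $x^*$ is the unique fixed point of $T_0$, that is, the unique solution of \eqref{ngave}. Finally, $\|x_k-x^*\|\le\|P^{2k}\|\|x_0-x^*\|\to0$.
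\end{proof}

\section{Numerical Examples}
Both examples can be checked by hand. The first shows that the constants obtained for the GTM cannot be improved.

\begin{example}\label{sharp}
Let $n=1$, $A=a>1$, $B=1$ and $d=-(a+1)$. The function $ax-|x|$ is strictly increasing, so $x^*=-1$ is the only solution. Here
\[
q=\frac{2}{a-1},\qquad \alpha=\frac1a.
\]
If $x_k>0$, then $D(Bx_k)=1$, and \eqref{gtm} gives
\[
y_k=-\frac{a+1}{a-1}=-1-q,\qquad x_{k+1}=y_k+\frac{(a+1)q}{a-1}=-1+q^2.
\]
\begin{enumerate}
\item[(i)] Let $a>3$, so that $q<1$. Then $|x_1-x^*|/|x_0-x^*|=q^2/(1+x_0)$ tends to $q^2$ as $x_0\downarrow0$. So the factor $q^2$ in Theorem~\ref{main} cannot be lowered.
\item[(ii)] Let $1<a<3$, so that $q>1$. From any $x_0>0$ we get $x_k=q^2-1>0$ for all $k\ge1$, and the GTM stalls at a point that is not a solution. As $a\uparrow3$, we have $\|B\|\max_D\|(A-DB)^{-1}\|\downarrow1/2$ and $\alpha\downarrow1/3$. So neither $1/2$ nor $1/3$ can be replaced by a larger constant.
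\end{enumerate}
The failure in (ii) is caused by the second half-step. Newton's method solves this equation in at most two steps, so the example says nothing about the best constants for that method.
\end{example}

\begin{example}[{\cite[Example 1]{KD}}]
Let $n=7$, $A=\operatorname{tridiag}(1,5,1)$ and $B=\operatorname{tridiag}(\frac14,\frac12,\frac14)$. These symmetric matrices have the eigenvalues $5+2\cos\frac{j\pi}{8}$ and $\frac12+\frac12\cos\frac{j\pi}{8}$, $j=1,\ldots,7$. Hence
\[
\alpha=\frac{1+\cos(\pi/8)}{10-4\cos(\pi/8)}\approx0.305.
\]
The test $\alpha<1/4$ of \cite[Theorem 5]{KD} fails. Theorem~\ref{second} applies, and gives convergence of the GTM for all $d$ and $x_0$, with $q^2<0.78$.
\end{example}

\section{Conclusions}
An iteration of the GTM is the square of one member of a family of contractions with a common fixed point. This observation proves the convergence theorem of Kumar and Dhar with a single inequality, and it yields the unique solvability of the NGAVE at the same time. It also weakens their two sufficient conditions to $\|B\|\max_D\|(A-DB)^{-1}\|<1/2$ and $\|A^{-1}\|\|B\|<1/3$. By Example~\ref{sharp}, both constants and the factor $q^2$ are optimal.

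\begin{thebibliography}{99}

\bibitem{BFP} J.~Y. Bello Cruz, O.~P. Ferreira, and L.~F. Prudente. On the global convergence of the inexact semi-smooth Newton method for absolute value equation. \emph{Comput. Optim. Appl.}, 65:93--108, 2016.

\bibitem{GBRS} A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel. Solving piecewise linear systems in abs-normal form. \emph{Linear Algebra Appl.}, 471:500--530, 2015. arXiv:1701.00753.

\bibitem{Guo} C.-H. Guo. Comments on finite termination of the generalized Newton method for absolute value equations. arXiv:2401.12407, 2024.

\bibitem{Haghani} F.~K. Haghani. On generalized Traub's method for absolute value equations. \emph{J. Optim. Theory Appl.}, 166(2):619--625, 2015.

\bibitem{Survey} M.~Hlad\'ik, H.~Moosaei, F.~Hashemi, S.~Ketabchi, and P.~M. Pardalos. An overview of absolute value equations: From theory to solution methods and challenges. \emph{Comput. Optim. Appl.}, 93(1):435--488, 2026.

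\bibitem{KA} M.~Khaldi and M.~Achache. On unique solvability and a generalized Newton method for solving new general absolute value equations. \emph{Nonlinear Dyn. Syst. Theory}, 24(3):286--298, 2024.

\bibitem{KD} S.~Kumar and J.~Dhar. Iterative methods for solving new generalized absolute value equations. arXiv:2610.39933, 2026.

\bibitem{Lian} Y.-Y. Lian, C.-X. Li, and S.-L. Wu. Weaker convergent results of the generalized Newton method for the generalized absolute value equations. \emph{J. Comput. Appl. Math.}, 338:221--226, 2018.

\bibitem{Mangasarian} O.~L. Mangasarian. A generalized Newton method for absolute value equations. \emph{Optim. Lett.}, 3(1):101--108, 2009.

\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer. Absolute value equations. \emph{Linear Algebra Appl.}, 419(2--3):359--367, 2006.

\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

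\bibitem{Rohn} J.~Rohn. A theorem of the alternatives for the equation $Ax+B|x|=b$. \emph{Linear Multilinear Algebra}, 52(6):421--426, 2004.

\bibitem{RHF} J.~Rohn, V.~Hooshyarbakhsh, and R.~Farhadsefat. An iterative method for solving absolute value equations and sufficient conditions for unique solvability. \emph{Optim. Lett.}, 8:35--44, 2014.

\bibitem{Traub} J.~F. Traub. \emph{Iterative Methods for the Solution of Equations}. Prentice-Hall, 1964.

\bibitem{WCC} A.~Wang, Y.~Cao, and J.-X. Chen. Modified Newton-type iteration methods for generalized absolute value equations. \emph{J. Optim. Theory Appl.}, 181:216--230, 2019.

\bibitem{Wu} S.-L. Wu. The unique solution of a class of the new generalized absolute value equation. \emph{Appl. Math. Lett.}, 116:107029, 2021.

\bibitem{YangWu} S.~Yang and S.-L. Wu. SOR-like method for a new generalized absolute value equation. \emph{Math. Notes}, 113(3):567--573, 2023.

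\end{thebibliography}
\end{document}
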